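# Linear code-based quantization with uniformly small loss for unimodal random variables

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lattices over convolutional codes, combined with an extended zero zone and entropy coding, come close to the Shannon limit for Gaussian and Laplacian sources. Kudryashov and Yurkov observed that their advantage over scalar quantization disappears at low rates for generalized Gaussian sources with a small parameter $\alpha$. They left open the construction of efficient quantizers for this case.

We first prove a lower bound for their scheme. Fix the rate and the field, and let $\alpha\to0$. If the code memory is $o(1/\sqrt{\alpha\ln(1/\alpha)})$ and ties are broken lexicographically, the scheme asymptotically loses at least 1.53 dB, as much as scalar quantization. This holds for every step size, zero zone, entropy coder and decoder. The same bound holds for every vector quantizer whose dimension satisfies this growth condition.

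We then show that a bounded number of trellis states is nevertheless enough. For every prime $q$, every memoryless source with a unimodal density and finite variance, and every positive rate, time-sharing between two suitably designed quantizers over linear codes comes within $O(\ln q/q)$ dB of the Shannon limit. Their trellises have $q^q$ states, and the implied constant depends on neither the source nor the rate.

**Index terms**—Arithmetic coding, distortion-rate function, generalized Gaussian distribution, lattice quantization, linear codes, random coding, syndrome trellis, unimodal distribution

## I. Introduction

Let $X$ be a real memoryless source. The least mean square error attainable at $R$ nats per sample is the Shannon distortion-rate function
$$
D(R)=\inf_{I(X;Y)\le R}{\rm E}(X-Y)^2 .
$$
A quantizer with rate at most $R$ and distortion $D'$ is usually judged by its *loss*, $10\log_{10}(D'/D(R))$ dB.

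For a fixed smooth density and high rate, the loss is well understood. Entropy-coded scalar quantization loses $10\log_{10}(\pi e/6)\approx1.53$ dB [2]. A lattice with normalized second moment (NSM) $G$ loses $10\log_{10}(2\pi eG)$ dB, and the difference between these two numbers is its granular gain [3]. There are lattices with $G$ arbitrarily close to $1/(2\pi e)$ [4].

At low rates, trellis quantizers have been studied mainly by simulation. Losses of about 0.5 dB at all rates were reported for several standard sources in [5], [6]. Kudryashov and Yurkov [1] obtained smaller losses with lattices over convolutional codes and the extended zero zone (EZZ) of [7]. The exception was the generalized Gaussian distribution (GGD) with $\alpha=0.5$. At 0.5 bit per sample their 32-state quantizer has a signal-to-noise ratio of 5.24 dB, against 5.37 dB for the best scalar quantizer and 5.62 dB for the Shannon limit. Their paper ends with the problem of efficient low-rate quantization of the GGD with small $\alpha$.

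Existing theorems do not settle this problem. Trellis coding theorems [8] and low-resolution asymptotics [9] concern a fixed source. Universal bounds control the excess *rate*. It is at most 0.754 bit for dithered scalar quantization [10], and $O(\ln(nR+2)/n)$ in dimension $n$ by the theorem of Li and El Gamal [11]. For a heavy-tailed source, however, a very small excess rate can cost many decibels. Is there a number of trellis states that guarantees a loss of, say, 0.1 dB for all $\alpha$ and all rates?

We prove that there is, even for all unimodal densities with finite variance. The quantizer is designed for the given source and rate, and time-sharing is allowed. To our knowledge, no such uniform bound was known. We also prove that neither vector quantizers of bounded dimension nor the quantizers of [1] with bounded memory and lexicographic tie-breaking have this property. At any fixed rate, both lose their whole advantage over scalar quantization as $\alpha\to0$.

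Several ingredients are borrowed. The separate treatment of large samples was analyzed by Mallat and Falzon [12] and by Weidmann and Vetterli [13], and it has been combined with trellis quantization in image coding [14]. Our search uses Wolf's syndrome trellis [15] with additive costs, as in [16]. The logarithmic penalty on the coset number is modeled on [11], and its analysis uses a ranking argument like that for one-to-one codes [17]. The main new step is to show that, for unimodal sources, both the excess rate and the rate equivalent of a decibel are controlled by the same quantity.

Section II gives the lower bound. Section III shows that a lattice keeps its granular gain if only the large samples are passed to it. Section IV presents the quantizer with uniformly small loss, and Section V compares the results. The proofs are in the Appendix.

## II. Code-based quantization with an extended zero zone

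An $n$-dimensional quantizer maps $\boldsymbol X=(X_1,\dots,X_n)$ to a discrete index $M$, from which the decoder forms a vector $\boldsymbol y(M)$. Its rate and distortion are
$$
R'=\frac1nH(M),\qquad D'=\frac1n{\rm E}\|\boldsymbol X-\boldsymbol y(M)\|^2 .
$$
No entropy coder can spend less than $R'$. Time-sharing between quantizers gives convex combinations of the pairs $(R',D')$.

For a prime $q$ and a linear code $C\subseteq GF(q)^n$, let
$$
\Lambda(C)=\{\boldsymbol\lambda\in\mathbb Z^n:\ \boldsymbol\lambda \bmod q\in C\}.
$$
The *EZZ quantizer* of [1] with step $a>0$ and zero zone $\Delta\ge0$ computes
$$
\xi_t=a^{-1}\,{\rm sign}(x_t)\max\{|x_t|-\Delta,0\}
$$
and takes for $M$ the point of $\Lambda(C)$ nearest to $\boldsymbol\xi$. Ties can have positive probability. We assume that they are broken lexicographically, with respect to any fixed ordering of $\mathbb Z$. The decoder is arbitrary, so the refined approximation values of [1] are included.

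Call a nonzero codeword *indecomposable* if it is not the sum of two nonzero codewords with disjoint supports. Its *span* is the shortest interval of positions containing its support. Let $\ell(C)$ be the least positive integer such that every indecomposable codeword of weight $w$ has a span of length at most $\ell(C)w$.

The GGD has density $f(x)\propto e^{-|x|^\alpha}$, up to a scale factor that does not affect the loss. Throughout, we write
$$
\eta=\sqrt{\alpha\ln(1/\alpha)} .
$$

**Theorem 1.** *Fix $R>0$ and a prime $q$. Let the source be the GGD with $\alpha\to0$, and let $\ell_\alpha=o(1/\eta)$. Suppose that a rate at most $R$ is obtained by one quantizer, or by time-sharing between several, each of which is either*

*(a) an arbitrary quantizer of dimension $n\le\ell_\alpha$, or*

*(b) an EZZ quantizer over a $q$-ary code of any length with $\ell(C)\le\ell_\alpha$.*

*Then the distortion satisfies*
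$$
D'\ge\left(\frac{\pi e}{6}-o(1)\right)D(R).
$$

The reason is that only a fraction of about $R\eta$ of the samples are worth describing. A granular gain requires these samples to be quantized jointly. The quantizers in the theorem forget one large sample before the next one arrives.

A code with minimum distance $d$ has $\ell(C)\le\lceil n/d\rceil$. Thus the theorem covers typical long random codes of any fixed rate below one, which are the codes behind the NSM bounds in [1].

It also covers the truncated rate $1/2$ convolutional codes of [1]. If the generators are relatively prime and the memory is $\nu\ge1$, then $\ell(C)\le4\nu+1$. This gives the following bound on complexity.

**Corollary 1.** *For every $R>0$, prime $q$ and $\varepsilon>0$, there is $c>0$ with the following property. Let the source be the GGD with $\alpha<c$. If an EZZ quantizer over such a convolutional code has rate at most $R$ and distortion at most $(\pi e/6-\varepsilon)D(R)$, then its number of encoder states satisfies*
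$$
q^\nu\ge\exp\left(\frac{c}{\sqrt{\alpha\ln(1/\alpha)}}\right).
$$

## III. Lattice quantization of large samples

In the limit $\alpha\to0$ there is a simple remedy, of the kind used in [12]–[14]. Take a lattice $\Lambda\subset\mathbb R^m$ and a threshold $\tau$. A block of $n$ samples is encoded as follows.

- The set $L=\{t:|x_t|>\tau\}$ is transmitted, and the samples outside $L$ are reproduced as zero.
- The samples in $L$ are collected in consecutive groups of $m$. Each group is quantized to the nearest point of a scaled copy of $\Lambda$.
- The remaining samples in $L$, fewer than $m$ in number, are quantized by a uniform scalar quantizer.

**Theorem 2.** *Fix $R>0$ and a lattice $\Lambda$ with NSM $G$. Let the source be the GGD with $\alpha\to0$, and let $n\eta\to\infty$. For a suitable threshold and scale, this quantizer has rate at most $R$ and distortion*
$$
D'\le(2\pi eG+o(1))\,D(R).
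$$

For $\Lambda=\mathbb Z$ the quantizer is scalar, so the constant $\pi e/6$ in Theorem 1 is exact. Since $G$ can approach $1/(2\pi e)$, the condition on the dimension is also sharp. The least loss in dimension $n$ tends to 1.53 dB if $n\eta\to0$, and to zero if $n\eta\to\infty$.

Theorem 2 says nothing about a given $\alpha$, for which large and small samples are not clearly separated. A uniform bound needs a different construction.

## IV. Arithmetic coded quantization over a syndrome trellis

Let $\mathbf H=(\boldsymbol h_1,\dots,\boldsymbol h_n)$ be a $q\times n$ parity-check matrix over $GF(q)$, and put $S=q^q$. Let $K$ be a one-to-one numbering of the syndromes by $1,\dots,S$. Choose a probability distribution $w$ on $\mathbb Z$, approximation values $\beta_j$ for $j\in\mathbb Z$, and a parameter $s>0$.

The *syndrome quantizer* reproduces a vector $\boldsymbol\lambda\in\mathbb Z^n$ as $(\beta_{\lambda_1},\dots,\beta_{\lambda_n})$ and assigns it the probability
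$$
P(\boldsymbol\lambda)=\frac{1}{\Theta\,K(\mathbf H\boldsymbol\lambda)}\prod_{t=1}^nw(\lambda_t), \tag{1}
$$
where $\Theta$ is the normalizing constant. Thus every coset of the lattice over the code may be used, but cosets with small numbers are cheaper. The encoder minimizes
$$
-\ln P(\boldsymbol\lambda)+s\sum_{t=1}^n(x_t-\beta_{\lambda_t})^2
$$
by the algorithm in Fig. 1.

> **Input:** $x_1,\dots,x_n$.
>
> 1. For each $t$ and each $c\in GF(q)$, compute
> $\mu(x_t,c)=\min_{j\equiv c}\{s(x_t-\beta_j)^2-\ln w(j)\}$ and store a minimizing $j$.
> 2. Run the Viterbi algorithm from the zero state. At time $t$, the branch labeled $c$ leads from $\boldsymbol u$ to $\boldsymbol u+c\boldsymbol h_t$ and has metric $\mu(x_t,c)$.
> 3. Add $\ln K(\boldsymbol u)$ to the metric of each final state $\boldsymbol u$, and select the best path.
>
> **Output:** the stored integers $\lambda_1,\dots,\lambda_n$ along this path.

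*Fig. 1. Encoding with a syndrome quantizer.*

The distribution (1) is Markov on the same trellis. Put $b_n(\boldsymbol u)=1/K(\boldsymbol u)$ and $b_{t-1}(\boldsymbol u)=\sum_jw(j)b_t(\boldsymbol u+j\boldsymbol h_t)$. In state $\boldsymbol u$, the symbol $\lambda_t=j$ then has probability $w(j)b_t(\boldsymbol u+j\boldsymbol h_t)/b_{t-1}(\boldsymbol u)$.

For these quantizers, $R'$ will denote the rate $-n^{-1}{\rm E}\ln P(\boldsymbol\lambda)$ of the corresponding arithmetic coder, which is at least the entropy per sample. The search takes $q$ scalar quantizations and $O(qS)$ trellis operations per sample, whatever the value of $n$.

Define
$$
J(s)=\inf_Y\{I(X;Y)+s\,{\rm E}(X-Y)^2\},\qquad \omega(s)={\rm E}\min\{sX^2,1\}.
$$
Every quantizer satisfies $R'+sD'\ge J(s)$. The number $\omega(s)$ measures the fraction of samples that are visible at resolution $s^{-1/2}$.

**Theorem 3.** *There is an absolute constant $c_0$ with the following property. For every nonconstant source with finite variance, every $s>0$ and every prime $q$, some syndrome quantizer with at most $q^q$ states satisfies*
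$$
R'+sD'\le J(s)+c_0\,\omega(s)\,\frac{\ln q}{q}.
$$

The essential point is the factor $\omega(s)$. For a unimodal density with mode zero, we will show that
$$
J(s')\ge J(s)+\frac{\omega(s)}{12}\ln\frac{s'}{s},\qquad s'\ge s. \tag{2}
$$
When the two inequalities are combined, $\omega(s)$ cancels. This gives our main result.

**Theorem 4.** *There is an absolute constant $c_1$ with the following property. Let the source have a unimodal density and finite variance, let $R>0$, and let $q$ be prime. Then time-sharing between two syndrome quantizers with at most $q^q$ states achieves rate at most $R$ and distortion*
$$
D'\le\left(1+c_1\frac{\ln q}{q}\right)D(R).
$$

In terms of the number of states, the loss is $O((\ln\ln S)^2/\ln S)$ dB. The density need not be symmetric, smooth or bounded. The same proof gives a result for a single state.

**Corollary 2.** *The loss of the best time-shared entropy-coded scalar quantization is bounded by an absolute constant over all unimodal densities with finite variance and all positive rates.*

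Corollary 2 needs some assumption on the source. Take equiprobable $X=\pm1$ and $R=\ln2-h_b(d)$, where $h_b$ is the binary entropy. Time-shared scalar quantizers have $D'\ge h_b(d)/\ln2$, while $D(R)\le4d$. The ratio is unbounded as $d\to0$.

For large $q$, the proof of Theorem 3 takes $n$ of order $q/\omega(s)$. The code rate is then $1-O(\omega(s))$, in contrast with the rate $1/2$ used in [1]. The lattice over this code has index at most $q^q$ in $\mathbb Z^n$, so its NSM is at least $q^{-2q/n}/12$. For fixed $q$, its granular gain therefore vanishes as $\omega(s)\to0$. This is an extreme form of the observation in [1] that codes with poor granular gain can suit non-uniform sources.

## V. Comparison of results

Table I lists the limiting losses for the GGD. The entries marked with an asterisk are obtained by substituting into Theorem 2 the NSM values estimated by simulation in [1].

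*Table I. Loss for the GGD at a fixed rate as $\alpha\to0$.*

| Quantizer | States | Loss, dB |
|---|---|---|
| Best scalar quantizer | 1 | 1.53 |
| Best quantizer of dimension $o(1/\eta)$ | any | 1.53 |
| EZZ quantizer with memory $\nu=o(1/\eta)$ | $q^\nu$ | at least 1.53 |
| Code [7;5] on large samples | 4 | 0.55* |
| Code [61;57] on large samples | 32 | 0.35* |
| Syndrome quantizers (for all $\alpha$ and $R$) | $q^q$ | $O(\ln q/q)$ |

Theorem 4 solves the problem of [1] in the following sense: any prescribed loss is attainable with a search complexity per sample that is independent of $\alpha$ and of the rate. The block length, and with it the delay and storage, grows as $\alpha\to0$. Theorem 1 shows that a growing block length is unavoidable.

We have not evaluated $c_1$, and Theorems 1 and 2 are asymptotic. We therefore make no numerical claim for $\alpha=0.5$ and 32 states. Whether Theorem 4 holds without unimodality is left open.

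## Appendix

Until the end of the proof of Corollary 1, the source is the GGD, $R$ is fixed, and $\alpha\to0$.

**Lemma 1.** *For small $\alpha$ there is $\tau>0$ with the following properties. Let $p=\Pr\{|X|>\tau\}$ and $\sigma=\eta^{1/4}\tau$, and let $h_\tau$ be the differential entropy of $X$ given $|X|>\tau$. Then*
$$
h_b(p)+p(h_\tau-\ln\sigma)=R. \tag{3}
$$
*Moreover, $p\sim R\eta$, the density of $\ln|X|$ is $O(\eta^2)$ to the right of $\ln(\eta\tau)$, and $|(\ln f)'(x)|\le3/\tau$ for $|x|\ge\tau/2$.*

**Proof.** Put $k=1/\alpha$, and write $|X|=k^ke^{\sqrt kZ}$ and $\tau=k^ke^{\sqrt kz}$. Since $|X|^\alpha$ has the gamma distribution with parameter $k$, the density of $Z$ is
$$
\varphi(v)=\frac{k^{k-1/2}e^{-k}}{\Gamma(k)}\exp\left(\sqrt k\,v-k(e^{v/\sqrt k}-1)\right).
$$

Let $\frac12\sqrt{\ln k}\le z\le2\sqrt{\ln k}$. The following estimates are uniform in this range. By the Stirling and Taylor formulas, $\varphi(z)\sim e^{-z^2/2}/\sqrt{2\pi}$. Also,
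$$
-(\ln\varphi)'(v)=\sqrt k(e^{v/\sqrt k}-1)\ge v,
$$
and the two sides are asymptotically equal for $v=o(\sqrt k)$. Hence, for $u\ge0$, the ratio $\varphi(z+u/z)/\varphi(z)$ is at most $e^{-u}$ and tends to $e^{-u}$. Dominated convergence gives
$$
p\sim\frac{\varphi(z)}z,\qquad {\rm E}[Z-z;\,Z>z]\sim\frac pz,\qquad {\rm E}\left[\ln\frac{\varphi(z)}{\varphi(Z)};\,Z>z\right]=O(p).
$$
For the last estimate we use $r\ln(1/r)\le\sqrt r$ on $(0,1]$.

The left side of (3) equals $-(1-p)\ln(1-p)-{\rm E}[\ln(\sigma f(X));\,|X|>\tau]$, and $f(X)=\varphi(Z)/(2\sqrt k|X|)$. It is therefore
$$
\sqrt k\,{\rm E}[Z-z;\,Z>z]+O(p\ln k)\sim\frac{p\sqrt k}{z}\sim\frac{\sqrt k\,\varphi(z)}{z^2}.
$$
This tends to infinity at the left end of the range and to zero at the right end. By continuity, (3) has a solution. The solution satisfies $z^2\sim\ln k$, so $p\sim Rz/\sqrt k\sim R\eta$.

At $\ln\tau$, the density of $\ln|X|$ is $\varphi(z)/\sqrt k\sim R\eta^2$. Replacing $\tau$ by $\eta\tau$ lowers $z$ by $o(1/z)$, which changes $\varphi$ by a factor $1+o(1)$. Since $\varphi$ decreases on $(0,\infty)$, the density bound follows. Finally, for $|x|\ge\tau/2$,
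$$
|(\ln f)'(x)|=\alpha|x|^{\alpha-1}\le2\alpha\tau^{\alpha-1}=2e^{z/\sqrt k}/\tau\le3/\tau.\qquad\blacksquare
$$

From now on we rescale the source so that $\sigma=1$. Then $\tau=\eta^{-1/4}$ and $h_b(p)+ph_\tau=R$. Integrating the density bound gives
$$
\Pr\{\tau/2<|X|<3\tau/2\}=O(\eta^2),\qquad \Pr\{|X|>\eta\tau\}=O(\eta), \tag{4}
$$
$$
{\rm E}[X^2;\,|X|\le\tau]=O(\eta^2\tau^2)=o(\eta). \tag{5}
$$

For an $n$-dimensional quantizer, let $L=\{t:|X_t|>\tau\}$. Let $\mathcal G_0$ consist of $L$ and all samples outside $L$. Consider a subset $L_0\subseteq L$ determined by $\mathcal G_0$, and let $\mathcal G_1$ consist of $\mathcal G_0$ and the samples in $L\setminus L_0$.

We call $L_0$ *separated* if, for every value of $\mathcal G_1$, each quantization cell is a Cartesian product when viewed as a subset of $\{|x|>\tau\}^{L_0}$.

**Lemma 2.** *Every quantizer satisfies*
$$
R'+(\pi e+o(1))D'\ge R+p/2-o(\eta). \tag{6}
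$$
*If it has a separated set with ${\rm E}|L_0|\ge(1-\theta)np$, then also*
$$
R'+(6+o(1))D'\ge R+p/2-\theta p-o(\eta). \tag{7}
$$
*The $o$-terms depend only on $\alpha$ and $R$.*

**Proof.** We may assume that $R'$ and $D'$ are finite. By the chain rule,
$$
H(M)\ge I(M;L)+I(M;\boldsymbol X_L\mid\mathcal G_0). \tag{8}
$$

To bound the first term, guess that $t\in L$ exactly when $|y_t(M)|>\tau$. An error implies that $\tau/2<|X_t|<3\tau/2$ or $|X_t-y_t|\ge\tau/2$. By (4), the error probability averaged over $t$ is at most $O(\eta^2)+4\sqrt\eta\,D'$. The events $t\in L$ are independent, and $h_b(\varepsilon)\le2\varepsilon\ln(1/\eta)+\eta^2$ for all $\varepsilon\in[0,1]$. Fano's inequality therefore gives
$$
n^{-1}I(M;L)\ge h_b(p)-o(\eta)-o(1)D'. \tag{9}
$$

The second term of (8) equals
$$
nph_\tau-h(\boldsymbol X_{L\setminus L_0}\mid M,\mathcal G_0)-h(\boldsymbol X_{L_0}\mid M,\mathcal G_1). \tag{10}
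$$
Bound each joint entropy by the sum of the entropies of its coordinates. For one coordinate and one value of the condition, let $h$ be this entropy and let $v$ be the conditional mean of $(X_t-y_t)^2$. The Gaussian bound $h\le\frac12\ln(2\pi ev)$ and the inequality $\ln u\le u-1$ give
$$
h\le\pi ev-\tfrac12,\qquad h\le6v-\tfrac12+\tfrac12\ln(\pi e/6). \tag{11}
$$
The expected sum of the numbers $v$ is at most $nD'$. Taking $L_0=\emptyset$ and using the first bound proves (6).

Since $\frac12\ln(\pi e/6)<1$, inequality (7) will follow if, uniformly for coordinates in a separated set,
$$
h\le6v-\tfrac12+o(1). \tag{12}
$$
For $v\ge1$, the Gaussian bound suffices. Let $v<1$. By the product property, the conditional density of $X_t$ is $f/\Pr\{X\in A\}$ on some set $A\subseteq\{|x|>\tau\}$. Put
$$
\tilde f(x)=\frac{f(\max\{|x|,\tau\})}{\Pr\{X\in A\}},\qquad b=\tilde f(y_t),\qquad \kappa=\frac3\tau=o(1).
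$$
The function $\ln\tilde f$ is $\kappa$-Lipschitz, so $h\le-\ln b+\kappa$.

The interval $|x-y_t|\le\kappa^{-1/2}$ has conditional probability at least $1-\kappa$. On this interval the conditional density is at most $be^{\sqrt\kappa}$. Under these constraints, the second moment is least when the mass is packed around $y_t$. Hence
$$
v\ge\frac{(1-\kappa)^3}{12\,b^2e^{2\sqrt\kappa}} .
$$
It follows that $h\le\frac12\ln(12v)+o(1)$, which implies (12). $\blacksquare$

**Proof of Theorem 2.** Fix $\varepsilon>0$ and take $\tau$ from Lemma 1. Scale $\Lambda$ to cell volume $e^{m\varepsilon}$, and use the step $e^\varepsilon$ for the leftover samples. By (4), $p_1=\Pr\{|X|>\tau/2\}\sim p$.

The Voronoi cells have bounded diameter. Consider a cell that meets $\{|x_i|>\tau\text{ for all }i\}$. It lies inside $\{|x_i|>\tau/2\text{ for all }i\}$, and by Lemma 1 the product $\prod_if(x_i)$ varies on it by a factor $1+o(1)$, uniformly over such cells.

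Assign to this cell the integral over it of $p_1^{-m}\prod_if(x_i)$. These numbers sum to at most one. Using them as coding probabilities shows that the entropy of one group is at most $m(h_\tau-\varepsilon+o(1))$. By the same near-constancy of the density, the expected squared error of a group is at most
$$
(1+o(1))(p_1/p)^m\,mGe^{2\varepsilon}.
$$

The entropy estimate with $m=1$ applies to the leftover samples. Their total squared error is $O(1)=o(n\eta)$ per block. Together with (5), this gives
$$
R'\le h_b(p)+p(h_\tau-\varepsilon+o(1))\le R,\qquad D'\le(Ge^{2\varepsilon}+o(1))p .
$$
Letting $\varepsilon\to0$ slowly enough, we obtain $D'\le(G+o(1))p$.

The infimum of $G$ over all lattices is $1/(2\pi e)$ [4], so $D(R)\le(1+o(1))p/(2\pi e)$. By the source coding theorem, $D(R)$ is the infimum of the distortions of quantizers with $R'\le R$. Thus (6) gives the opposite inequality, and
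$$
D(R)\sim\frac{p}{2\pi e}. \tag{13}
$$
The theorem follows. $\blacksquare$

**Proof of Theorem 1.** We show that every quantizer of type (a) or (b), whatever its rate, satisfies (7) with $\theta=o(1)$ uniformly. This inequality is linear in $(R',D')$, so it is preserved by time-sharing. For $R'\le R$ it gives $D'\ge(1-o(1))p/12$, and (13) then proves the theorem.

For type (a), take $L_0=L$ if $|L|=1$, and $L_0=\emptyset$ otherwise. This set is separated, and ${\rm E}|L_0|=np(1-p)^{n-1}=(1-o(1))np$.

For type (b), suppose first that $\Delta+a/4<\eta\tau$. Since $q\mathbb Z^n\subseteq\Lambda(C)$, a nearest point $\boldsymbol\lambda$ has $|\lambda_t-\xi_t|\le q/2$ for all $t$. The particular decoder $a\boldsymbol\lambda$ then has distortion at most
$$
(\Delta+qa/2)^2\le4q^2\eta^2\tau^2=o(\eta).
$$
By (6), $R'\ge R+p/2-o(\eta)$. This implies (7) for every decoder.

Now let $\Delta+a/4\ge\eta\tau$. Call a position *active* if $|X_t|>\eta\tau$. The active positions include $L$ and are determined by $\mathcal G_0$. At all other positions, $|\xi_t|\le1/4$.

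The *first* step is to restrict the codewords that can be selected. Let $d_t(c)$ be the squared distance from $\xi_t$ to $c+q\mathbb Z$. For $c\ne0$, the difference $d_t(c)-d_t(0)$ is at least $1/2$ at inactive positions and at least $-q^2/4$ at active ones.

Take any nearest lattice point. Write its codeword as a sum of indecomposable codewords with disjoint supports, which we call components. Deleting a component gives another codeword, so it cannot reduce the distance. If a component has weight $w$ and $j$ active positions in its support, then $(w-j)/2\le jq^2/4$. Hence $j\ge1$ and $w\le q^2j$. Its span therefore has length at most $Wj$, where $W=q^2\ell(C)$.

The *second* step is to find a separated set. Call an interval of positions *dense* if it contains $j\ge2$ active positions and has length at most $Wj$. Let $L_0$ consist of the positions in $L$ that lie in no dense interval. For $t\in L_0$, define the window $N_t=\{u:|u-t|<W\}$.

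These windows are disjoint, because otherwise the interval between two of their centers would be dense. Suppose that the span of a component meets $N_t$. If the span did not contain $t$, extending it to $t$ would give a dense interval. So it contains $t$. It contains no other active position, since otherwise it would itself be dense. Its length is therefore at most $W$, and it lies inside $N_t$.

Let $C'$ be the direct sum of the subcodes of $C$ supported on the individual windows and on the complement of their union. We have shown that all nearest points lie in $\Lambda(C')$. This lattice is a Cartesian product determined by $\mathcal G_0$. The set of nearest points is thus a product, and its lexicographically first element can be selected in each factor separately.

Given $\mathcal G_1$, the part of $M$ in $N_t$ depends only on $X_t$, and the part outside the windows is constant. Hence $L_0$ is separated.

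The *third* step is to estimate $|L_0|$. Given $t\in L$, the other positions are active independently, with probability $p_2=O(\eta)$ by (4). If $t$ lies in a dense interval, then for some $j\ge1$ there are $j$ other active positions within distance $2Wj$ of $t$. Consequently,
$$
\Pr\{t\notin L_0\mid t\in L\}\le\sum_{j\ge1}\binom{4Wj}{j}p_2^j\le\sum_{j\ge1}(4eWp_2)^j=o(1).
$$
Lemma 2 now gives (7) with $\theta=o(1)$. $\blacksquare$

**Proof of Corollary 1.** Since the generators $g_1,g_2$ are relatively prime, there are polynomials $a_1,a_2$ of degree less than $\nu$ with $a_1g_1+a_2g_2=1$. Each information symbol is thus a linear function of the current output pair and the $\nu-1$ preceding pairs.

A run of $2\nu$ zero output pairs therefore forces the last $\nu+1$ information symbols in the run to be zero. The parts of the codeword before and after the run are then codewords themselves. So consecutive nonzero symbols of an indecomposable codeword are at distance at most $4\nu+1$, and $\ell(C)\le4\nu+1$.

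If the corollary failed for every $c>0$, there would be a sequence of counterexamples with $\alpha\to0$ and $\nu\eta\to0$. This contradicts Theorem 1. $\blacksquare$

In the rest of the Appendix the source is arbitrary, and all implied constants are absolute. We use the standard formula [18]
$$
J(s)=\inf_QF_s(Q),\qquad F_s(Q)=-{\rm E}\ln\int e^{-s(X-y)^2}Q(dy), \tag{14}
$$
where $Q$ ranges over probability measures on $\mathbb R$.

The next lemma shows that the optimum test channel itself has a zero zone when $\omega$ is small. The optimality condition (15) is classical [18], and the discreteness of optimum outputs was studied by Rose [19]. We need estimates that are uniform over sources.

**Lemma 3.** *Let $X$ be nonconstant with finite variance, and put $\omega=\omega(1)$. There is a random variable $Y$ such that*
$$
I(X;Y)+{\rm E}(X-Y)^2=J(1),\qquad {\rm E}[X\mid Y]=Y,\qquad {\rm E}[(X-Y)^2\mid Y]\le\tfrac12 .
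$$
*Moreover, there is a set $B$, equal either to $\mathbb R$ or to $\mathbb R\setminus\{y_0\}$ for some $y_0$, such that*
$$
\Pr\{Y\in B\}=O(\omega),\qquad \Pr\{Y\in B,\ |X|\le1\}=O(\omega^{21/20}).
$$

**Proof.** The measures of total mass at most one form a vaguely compact set. By Fatou's lemma, $F_1$ is lower semicontinuous on this set. Hence there is a minimizer $Q$, and $F_1(Q)\le{\rm E}X^2$. Its mass is one, since otherwise normalization would decrease $F_1$.

Put $g(x)=\int e^{-(x-y)^2}Q(dy)$. Compare $Q$ with $(1-t)Q+t\delta_y$ and let $t\downarrow0$. Fatou's lemma gives
$$
\psi(y):={\rm E}\frac{e^{-(X-y)^2}}{g(X)}\le1\quad\text{for all }y. \tag{15}
$$
Since $\int\psi\,dQ=1$, the measure $Q$ is concentrated on $\mathcal Y=\{y:\psi(y)=1\}$.

Give $(X,Y)$ the density $e^{-(x-y)^2}/g(x)$ with respect to the product of the source distribution and $Q$. Its marginals are these two distributions, and $I(X;Y)+{\rm E}(X-Y)^2=F_1(Q)=J(1)$.

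Write ${\rm E}_y$ and $\Pr_y$ for conditioning on $Y=y\in\mathcal Y$. For every real $t$,
$$
{\rm E}_ye^{2t(X-y)}=e^{t^2}\psi(y+t)\le e^{t^2}. \tag{16}
$$
Expanding at $t=0$ gives the two assertions about conditional moments. The Chernoff bound gives
$$
{\Pr}_y\{|X-y|\ge z\}\le2e^{-z^2},\qquad z\ge0. \tag{17}
$$

If $\omega$ exceeds a small absolute constant, take $B=\mathbb R$. It remains to treat small $\omega$. Below, $o(1)$ refers to $\omega\to0$ and is uniform over sources.

For $y\in\mathcal Y$ with $|y|\ge3$, (17) gives $\Pr_y\{|X|>1\}\ge1/2$. Thus $\Pr\{|Y|\ge3\}\le2\omega\le1/2$, and so $g(x)\ge\frac12e^{-(|x|+3)^2}$. Put $T=\frac12\sqrt{\ln(1/\omega)}$. Then $1/g(x)\le\omega^{-1/3}$ for $|x|\le T$.

Let $y\in\mathcal Y$ with $|y|\le T/2$, and write $U=X-y$. By (17),
$$
y^2+{\rm E}_yU^2={\rm E}_yX^2\le\omega^{-1/3}T^2\omega+4\,{\rm E}_y[U^2;\,|U|>T/2]=o(1).
$$
The Cauchy–Schwarz inequality and (17) then give ${\rm E}_y[U^2e^{|U|}]=o(1)$. For $0<|t|\le1/2$, it follows from (16) and ${\rm E}_yU=0$ that
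$$
\psi(y+t)\le e^{-t^2}\left(1+2t^2\,{\rm E}_y[U^2e^{|U|}]\right)<1 .
$$

Thus all points of $\mathcal Y\cap[-T/2,T/2]$ are $o(1)$, while distinct ones are more than $1/2$ apart. This set has positive $Q$-measure, so it consists of exactly one point $y_0$.

Take $B=\mathbb R\setminus\{y_0\}$. Then $\Pr\{Y\in B\}=\Pr\{|Y|>T/2\}\le2\omega$. For $y\in\mathcal Y\cap B$, (17) gives
$$
{\Pr}_y\{|X|\le1\}\le2e^{-(T/2-1)^2}=\omega^{1/16-o(1)}\le\omega^{1/20}.\qquad\blacksquare
$$

**Proof of Theorem 3.** Replacing $X$ by $\sqrt sX$, we may assume that $s=1$. Take $Y$ and $B$ from Lemma 3.

The *first* step is to discretize $Y$. Divide the line into intervals of length $q^{-1/2}$, and number them in increasing order by the integers not divisible by $q$. Let $\beta_j$ be the midpoint of interval $j$. If $Y\in B$, let $V$ be the number of the interval containing $Y$. Otherwise put $V=0$, with $\beta_0=y_0$.

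Let $w$ be the distribution of $V$, and let $\bar V=V\bmod q$. Thus $\bar V\ne0$ exactly when $Y\in B$. The entropy $H(V)$ is finite because ${\rm E}Y^2\le{\rm E}X^2$. Since ${\rm E}[X\mid Y]=Y$,
$$
I(X;V)+{\rm E}(X-\beta_V)^2\le J(1)+{\rm E}(Y-\beta_V)^2\le J(1)+O(\omega/q). \tag{18}
$$

Given $\bar V=c\ne0$, the values $\beta_j$ with $j\equiv c$ form an arithmetic progression with step $(q-1)/\sqrt q\ge\sqrt q/2$. Let $N$ be the signed number of steps from the member nearest to $X$ to $\beta_V$. Then $|X-\beta_V|\ge|N|\sqrt q/4$. Also ${\rm E}[(X-\beta_V)^2\mid Y\in B]\le1$, so
$$
{\rm E}[\,|N|\mid Y\in B]\le{\rm E}[N^2\mid Y\in B]\le16/q .
$$
Coding $N$ with the probabilities $q^{-|N|}(q-1)/(q+1)$ shows that its entropy given $Y\in B$ is $O(\ln q/q)$. Therefore $H(V\mid X,\bar V)=O(\omega\ln q/q)$.

Since $H(V)-H(\bar V\mid X)=I(X;V)+H(V\mid X,\bar V)$, (18) yields
$$
{\rm E}(X-\beta_V)^2+H(V)-H(\bar V\mid X)\le J(1)+O(\omega\ln q/q). \tag{19}
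$$

The *second* step is to bound the conditional information $\iota=-\ln\Pr(\bar V\mid X)$. Put $\rho=\rho(X)=\Pr\{\bar V\ne0\mid X\}$, and let $k\in\{1,2\}$. The zero residue contributes $(1-\rho)\ln^k\frac1{1-\rho}\le\rho$ to ${\rm E}[\iota^k\mid X]$.

There are fewer than $q$ nonzero residues. So, given $X$ and $\bar V\ne0$, the probability that $\iota>\ln(q/\rho)+z$ is at most $e^{-z}$. Hence
$$
{\rm E}[\iota^k\mid X]=O\left(\rho\ln^k(q/\rho)\right)=O\left(\rho^{20/21}\ln^kq\right).
$$
By Jensen's inequality and Lemma 3,
$$
{\rm E}\rho^{20/21}\le\Pr\{|X|>1\}+\left({\rm E}[\rho;\,|X|\le1]\right)^{20/21}=O(\omega).
$$
Thus there is an absolute constant $c_2\ge1$ such that
$$
H(\bar V\mid X)={\rm E}\iota\le c_2\omega\ln q,\qquad {\rm E}\iota^2\le c_2\omega\ln^2q. \tag{20}
$$

With $n=1$ and $\mathbf H=0$, the syndrome quantizer is scalar. By (19) and (20), it satisfies
$$
R'+D'\le{\rm E}(X-\beta_V)^2+H(V)\le J(1)+O(\omega\ln q). \tag{21}
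$$
This proves the theorem for $q<4c_2$. From now on let $q\ge4c_2$.

The *third* step is random coding, which recovers the term $H(\bar V\mid X)$ in (19). Choose $\mathbf H$ uniformly. Put $K(\boldsymbol u)=K_0(\boldsymbol u+\boldsymbol u_0)$, where $K_0$ is a fixed numbering and $\boldsymbol u_0$ is an independent uniform vector. The numbers $K(\mathbf H\boldsymbol c)$, $\boldsymbol c\in GF(q)^n$, are uniform on $\{1,\dots,S\}$ and pairwise independent. In particular,
$$
{\rm E}\ln\Theta\le\ln{\rm E}\Theta\le\ln(1+\ln S)-\ln S. \tag{22}
$$

For a given code, write $\mu(\boldsymbol x,\boldsymbol c)=\sum_t\mu(x_t,c_t)$. Then
$$
n(R'+D')=\ln\Theta+{\rm E}\min_{\boldsymbol c}\{\mu(\boldsymbol X,\boldsymbol c)+\ln K(\mathbf H\boldsymbol c)\}. \tag{23}
$$

Let $(X_t,V_t)$, $t=1,\dots,n$, be independent copies of $(X,V)$, independent of the code. Sort the words $\boldsymbol c\in GF(q)^n$ by increasing $\mu(\boldsymbol X,\boldsymbol c)$, with a fixed rule for ties. Let $r$ be the position of $\bar{\boldsymbol V}$ in this list, and put $r'=\min\{r,S\}$. Let $K^*$ be the least value of $K(\mathbf H\boldsymbol c)$ among the first $r$ words.

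The minimum in (23) is at most $\mu(\boldsymbol X,\bar{\boldsymbol V})+\ln K^*$. By the definition of $\mu$,
$$
{\rm E}\mu(\boldsymbol X,\bar{\boldsymbol V})\le n\left({\rm E}(X-\beta_V)^2+H(V)\right). \tag{24}
$$

Condition on $\boldsymbol X$ and $\boldsymbol V$. For an integer $1\le j\le S$, count the first $r$ words that have $K(\mathbf H\boldsymbol c)\le j$. This count has mean $rj/S$ and variance at most its mean. Chebyshev's inequality gives $\Pr\{K^*>j\}\le S/(rj)$. Hence $\Pr\{K^*>z\}\le2S/(r'z)$ for all real $z\ge1$. Integrating and then averaging, we obtain
$$
{\rm E}\ln K^*\le\ln S-{\rm E}\ln r'+2. \tag{25}
$$

Let $\iota_n=-\ln\Pr(\bar{\boldsymbol V}\mid\boldsymbol X)$, which is a sum of $n$ independent copies of $\iota$. Consider the mean of $\min\{e^{\iota_n},S\}/r'$ given $\boldsymbol X$. The word in position $j\le S$ contributes at most $1/j$. All later words together contribute at most one. The mean is therefore at most $2+\ln S$, and Jensen's inequality gives
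$$
{\rm E}\ln r'\ge{\rm E}\min\{\iota_n,\ln S\}-\ln(2+\ln S). \tag{26}
$$

The *last* step is to choose $n=\lfloor q/(2c_2\omega)\rfloor$. Since $\omega\le1$ and $q\ge4c_2$, we have $n\ge q/(4c_2\omega)$. By (20), ${\rm E}\iota_n\le\frac12\ln S$ and ${\rm Var}\,\iota_n\le\frac12q\ln^2q$.

Apply the inequality $\max\{z-b,0\}\le z^2/(4b)$ with $z=\iota_n-{\rm E}\iota_n$ and $b=\frac12\ln S$. It gives
$$
{\rm E}\min\{\iota_n,\ln S\}\ge nH(\bar V\mid X)-\tfrac14\ln q. \tag{27}
$$

By (22)–(27), the average of $R'+D'$ over the codes is at most
$$
{\rm E}(X-\beta_V)^2+H(V)-H(\bar V\mid X)+\frac{2\ln(2+\ln S)+2+\frac14\ln q}{n}.
$$
The last fraction is $O(\omega\ln q/q)$. Some code does at least as well as the average, so (19) completes the proof. $\blacksquare$

**Proof of Theorem 4 and Corollary 2.** Translate the source so that its mode is zero.

The *first* step is to prove (2). Fix $Q$ and $u>0$, and consider the distribution of $y$ proportional to $e^{-u(x-y)^2}Q(dy)$. Let $\gamma(x)$ be its mean, and let $m_u(x)$ be the mean of $(x-y)^2$ under it. Differentiation in $u$ and Tonelli's theorem give
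$$
F_{s'}(Q)=F_s(Q)+\int_s^{s'}{\rm E}\,m_u(X)\,du. \tag{28}
$$
Differentiation in $x$ shows that $\gamma'(x)$ is $2u$ times the variance of this distribution. Thus $\gamma$ is nondecreasing, and
$$
m_u(x)=(x-\gamma(x))^2+\frac{\gamma'(x)}{2u}.
$$

Take an interval of length $v$, and let $\theta v$ be the increase of $\gamma$ over it. On this interval $\gamma$ takes values in an interval of length $\theta v$. The average of $(x-\gamma(x))^2$ is therefore at least $v^2\max\{1-\theta,0\}^3/12$.

Put $b=\min\{v^2,1/u\}$. Since $\max\{1-\theta,0\}^3\ge1-3\theta$, the average of $m_u$ over the interval is at least
$$
\frac{b(1-3\theta)}{12}+\frac{\theta}{2u}\ge\frac b{12}.
$$

On $[0,v]$ and on $[-v,0]$ we have $b\ge\min\{x^2,1/u\}$. A unimodal density with mode zero is a mixture of uniform densities on such intervals. Hence, for $u\ge s$,
$$
{\rm E}\,m_u(X)\ge\frac{\omega(u)}{12u}\ge\frac{\omega(s)}{12u}.
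$$
Substituting this into (28) and using (14) proves (2). This is the only place where unimodality is used.

The *second* step is to pass to a prescribed rate. Let $D_q(R)$ be the infimum of the distortions attainable at rate at most $R$ by time-sharing between syndrome quantizers over $GF(q)$. This function is finite, convex and nonincreasing. It is positive, because $D(R)>0$ for a source with a density. It tends to zero as $R\to\infty$, by Theorem 3 and the bound $J(s)=o(s)$ as $s\to\infty$.

At the given $R>0$, the function $D_q$ therefore has a supporting line of negative slope $-1/s$. Every syndrome quantizer over $GF(q)$ then satisfies $R'+sD'\ge R+sD_q(R)$. Put $s'=s\exp(12c_0\ln q/q)$. By Theorem 3 and (2),
$$
R+sD_q(R)\le J(s)+c_0\,\omega(s)\frac{\ln q}q\le J(s')\le R+s'D(R).
$$
Consequently,
$$
D_q(R)\le\exp\left(12c_0\frac{\ln q}{q}\right)D(R)<\left(1+c_1\frac{\ln q}{q}\right)D(R)
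$$
for a suitable absolute constant $c_1$. Since the last inequality is strict, some time-sharing meets the bound. Two quantizers suffice, because every point of the convex hull of a planar set lies on or above a segment joining two points of the set. This proves Theorem 4.

For Corollary 2, repeat the second step for scalar quantizers, using (21) with $q=2$ in place of Theorem 3. $\blacksquare$
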